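# Support Divergence of Mixture NPMLEs From First-Order Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the support of a mixture NPMLE diverges when the data come from a fixed finite mixture. With probability tending to one, every Gaussian location NPMLE in dimension $d$ has at least $c(\log n)^{d/2}$ atoms, and every Poisson NPMLE has at least $c\sqrt{\log n/\log\log n}$. Both bounds exceed the previous ones by a factor of $\log\log n$. The proof counts atoms directly from the first-order optimality conditions, using nothing deeper than Bernstein's inequality and the Lindeberg central limit theorem.

## Contents

1. Introduction
2. Optimality and Moment Tools
3. Counting Gaussian Atoms
4. Counting Poisson Atoms

## 1 Introduction

Given densities $(p_a)_{a\in\Theta}$, a probability measure $G$ on $\Theta$ defines the mixture $p_G=\int p_a\,dG(a)$. A nonparametric maximum likelihood estimator (NPMLE), in the sense of Kiefer and Wolfowitz [KW56], is any $G$ that maximizes $\sum_{i\le n}\log p_G(X_i)$. No number of components is prescribed, so the data decide how many atoms are fitted.

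For one-dimensional Gaussian mixtures and subgaussian data, Polyanskiy and Wu [PW20] bounded this number by $O_{\mathbb P}(\log n)$, and they asked how large it is when the data come from a single Gaussian. The manuscript [Sel26] showed that it diverges under fixed finite Gaussian and Poisson mixtures. We give a shorter proof of both results, with slightly stronger conclusions.

### Preliminaries and notation

Throughout, $G_0$ is a fixed probability measure with finitely many atoms $\mu_1,\dots,\mu_K$, and $X_1,\dots,X_n$ are i.i.d. with density $p=p_{G_0}$. Positive constants $c,C$ depend only on $G_0$ and the dimension $d$, and may differ between occurrences. We take $n$ large and put $L=\log n$. "With high probability" means with probability tending to one.

Write $Pf=\mathbb Ef(X_1)$, $P_nf=n^{-1}\sum_i f(X_i)$ and $\mathbb G_n=\sqrt n(P_n-P)$. The inner product and norm of $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the norm of $L^2(P_n)$ is $\|\cdot\|_n$. Define the likelihood ratio, the normalized score and the empirical score by
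$$\ell_a=\frac{p_a}{p},\qquad h_a=\frac{\ell_a}{\|\ell_a\|},\qquad \xi(a)=\mathbb G_nh_a .$$
We leave $h_a$ uncentered because the proof uses its nonnegativity. In both models $1=P\ell_a\le\|\ell_a\|<\infty$ and $p_a\le1$, so $h_a\le\ell_a\le1/p$.

### Gaussian location mixtures

Here $\Theta=\mathbb R^d$ and $p_a(x)=\phi(x-a)$, where $\phi$ is the standard normal density on $\mathbb R^d$.

**Theorem 1.1.** *For each $d\ge1$ and each finitely supported $G_0$ on $\mathbb R^d$, there is $c>0$ such that, with high probability, every Gaussian location NPMLE $\widehat G$ satisfies*
$$|\operatorname{supp}(\widehat G)|\ge c(\log n)^{d/2}.$$

This implies [Sel26, Theorem 1.1], where the bound is $c(\log n)^{d/2}/\log\log n$.

To see the idea, take $G_0=\delta_0$, so that $\langle h_a,h_b\rangle=e^{-|a-b|^2/2}$. On a ball of radius $R\asymp\sqrt{\log n}$ far from the origin, the optimality conditions say, up to negligible errors, that
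$$\xi(a)\le\sum_{\text{atoms }b}\nu_b\,e^{-|a-b|^2/2},\qquad\text{with equality when $a$ is an atom}.$$
The $\nu_b\ge0$ are rescaled weights, and $\xi(a)$ is nearly standard normal. Summing positive parts over lattice points shows that the total weight is at least $cR^d$. The equality shows that a unit cube carries weight at most a constant times the maximum of $|\xi|$ on that cube, which is typically of order one. Hence order $R^d$ cubes contain atoms.

All errors in this picture are at most $L^Ce^{-cR}$. We can therefore afford to lose any power of $\log n$ in the preliminary estimates, and this is what keeps them elementary.

### Poisson mixtures

Here $d=1$, $\Theta=[0,\infty)$ and $p_a(x)=e^{-a}a^x/x!$ for integers $x\ge0$, with $0^0=1$.

**Theorem 1.2.** *For each finitely supported $G_0\ne\delta_0$ on $[0,\infty)$, there is $c>0$ such that, with high probability, every Poisson NPMLE $\widehat G$ satisfies*
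$$|\operatorname{supp}(\widehat G)|\ge c\sqrt{\frac{\log n}{\log\log n}}.$$

This implies [Sel26, Theorem 1.2], where the bound is $c\sqrt{\log n}/(\log\log n)^{3/2}$. The proof differs from the Gaussian one in a single lemma. We do not claim matching upper bounds, and we do not revisit the misspecified setting of [Sel26, Section 3.4].

### Related literature

The closest work is [Sel26], which compares two likelihood values. It constructs a mixture with a large likelihood gain, and then shows that $D$ atoms can gain only $O(D\log\log n)$. The second step requires, for each model, a local bracketing entropy bound on a growing parameter set. It relies on the local geometry of Gassiat and van Handel [GvH14] and the likelihood inequalities of Wong and Shen [WS95]. Our argument needs neither step. It also avoids the exposed-vertex construction and the second-order Poisson tail expansions of [Sel26].

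We retain from [Sel26] the use of many separated scores, and the use of a two-point normal approximation to sum their positive parts. The near independence of distant scores goes back to Hartigan [Har85]. Jiang and Zhang [JZ19] obtained a $\sqrt{\log n}$ lower bound for the nonparametric likelihood ratio statistic.

The optimality conditions are classical; see Lindsay [Lin83]. Han, Shen and Wu [HSW26, (3.3)] split them into an empirical score and a density error, as we do in (2.1), and normalize in essentially the same way. They use this to prove upper bounds. In particular, the Gaussian NPMLE constrained to a fixed cube has $O_{\mathbb P}(1)$ atoms under a finite mixture. The atoms counted here lie outside every fixed cube.

Section 2 gives crude, self-contained versions of known estimates. Nearly parametric Hellinger rates appear in [Zha09, SG20], and our bounded likelihood ratio is the standard device for convex models [vdG00]. Controlling a nearly $K$-atomic measure through $2K$ moments and polynomial interpolation follows Wu and Yang [WY20]. Zhang and Volgushev [ZV26] apply such moment comparisons to the constrained NPMLE.

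## 2 Optimality and Moment Tools

This section applies to both models. We record the optimality conditions, and then show that a fit with few atoms equals the truth plus a nonnegative term and a small remainder.

### 2.1 First-Order Conditions

For an NPMLE $\widehat G$, write $\hat p=p_{\widehat G}$ and $g=1-p/\hat p$. Note that $\hat p>0$ at every observation.

**Lemma 2.1.** *Every NPMLE satisfies*
$$\xi(a)\le\sqrt n\,P_n[h_ag]\quad\text{for all }a\in\Theta,\qquad\text{with equality at its atoms}.\tag{2.1}$$
*Moreover $P_ng\ge0$, and every atom has $|a|\le\max_i|X_i|$.*

*Proof.* Let $D(a)=P_n[p_a/\hat p]$. Differentiating the log-likelihood of $(1-t)\widehat G+t\delta_a$ at $t=0$ gives $D\le1$. Since $\int D\,d\widehat G=1$, equality holds at the atoms. Now (2.1) follows from
$$D(a)-1=(P_n-P)\ell_a-P_n[\ell_ag].$$
Also $P_ng=1-\int D\,dG_0\ge0$. If $|a|>\max_i|X_i|$, then moving $a$ slightly toward the origin strictly increases every $p_a(X_i)$, so $a$ does not maximize $D$. $\square$

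### 2.2 Crude Bounds for Sparse Fits

Call a mixing distribution *sparse* if its support has at most $L^d$ points. Both theorems are trivial for other maximizers. Sparse mixtures have so few parameters that a union bound controls them. Put
$$u_G=\frac{p_G-p}{p_G+p},\qquad \varepsilon=\sqrt{L^{d+3}/n},$$
and let $W$ be any deterministic measurable set on which $p\ge n^{-1/10}$.

**Lemma 2.2.** *With high probability, $\max_i|X_i|\le L$ and*
$$|(P_n-P)f|\le\varepsilon\|f\|+\varepsilon^2$$
*for all $f=u_G$ with $G$ sparse and supported in $\{|a|\le L\}$, and for all $f=n^{-1/5}\ell_a\ell_b\mathbf 1_W$ with $|a|,|b|\le L$.*

*Proof.* All these functions satisfy $|f|\le1$. Let $S=\{|x|\le L\}$. Every exponential moment of $X_1$ is finite, so $P(S^c)=o(1/n)$. It therefore suffices to treat $f\mathbf 1_S$, with $\varepsilon^2/2$ in place of $\varepsilon^2$.

We have $|\nabla_ap_a(x)|\le1$, and $p\ge e^{-L^2}$ on $S$. Thus $f\mathbf 1_S$ is an $e^{CL^2}$-Lipschitz function, in the supremum norm, of $O(L^d)$ weights and coordinates in $[-L,L]$. The class consequently has a $1/n$-net of size $e^{O(L^{d+2})}$. For each $f$ in the net, Bernstein's inequality gives
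$$\mathbb P\{|(P_n-P)f|>\varepsilon\|f\|+\varepsilon^2/3\}\le2e^{-n\varepsilon^2/2}=2e^{-L^{d+3}/2}.$$
Take a union bound. Passing from the net to the whole class costs $O(1/n)=o(\varepsilon^2)$. $\square$

**Lemma 2.3.** *There is a constant $C_0$ for which the following holds with $\eta=L^{C_0}/\sqrt n$ and $F(x)=e^{C_0|x|}$. On the event of Lemma 2.2, for every sparse NPMLE, the function $u=u_{\widehat G}$ satisfies $\|u\|,\|u\|_n\le\eta$, and*
$$\frac{\hat p}{p}=1+r+s,\qquad |r|\le\eta F,\qquad s=\sum_{b\in\operatorname{supp}(\widehat G)}w_b\ell_b,$$
*where $w_b\ge0$ and $\sum_bw_b\le\eta$.*

*Proof.* Let $\Delta^2=\int(\hat p-p)^2/(\hat p+p)$, so that $\|u\|\le\Delta$ and $2Pu=-\Delta^2$. At the observations, $g=2u/(1+u)\le2u-u^2$. Since $P_ng\ge0$,
$$\|u\|_n^2+\Delta^2\le2(P_n-P)u\le2\varepsilon\Delta+2\varepsilon^2 .$$
Hence $\|u\|_n$ and $\Delta$ are at most $3\varepsilon$.

Each monomial $a^\alpha$ equals $\int J_\alpha p_a$ for a polynomial $J_\alpha(x)$, namely a product of Hermite polynomials or a falling factorial. All atoms have norm at most $L$, so Cauchy–Schwarz gives
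$$\Big|\int a^\alpha\,d(\widehat G-G_0)\Big|\le\Delta\Big(\int J_\alpha^2(\hat p+p)\Big)^{1/2}\le\frac{L^C}{\sqrt n},\qquad|\alpha|\le2K.\tag{2.2}$$

We pass from polynomials to smooth functions. Let $U=\{a\in\Theta:|a|\le1+\max_m|\mu_m|\}$, and suppose that $\varphi$ and its first two derivatives are bounded by one on $U$. Set
$$V(a)=\prod_j|a-\mu_j|^2,\qquad V_m(a)=\prod_{j\ne m}|a-\mu_j|^2,\qquad \pi=\sum_mA_mV_m,$$
where $A_m$ is the first-order Taylor polynomial of $\varphi/V_m$ at $\mu_m$. The polynomial $\pi$ has degree less than $2K$, has bounded coefficients, and agrees with $\varphi$ to first order at every $\mu_m$.

It follows that $|\varphi\mathbf 1_U-\pi|\le CV$ on $\Theta$. On $U$ this is Taylor's theorem at the nearest $\mu_m$, and off $U$ it holds because $V\ge c(1+|a|)^{2K}$. Since $V$ vanishes on the support of $G_0$, (2.2) yields
$$\Big|\int_U\varphi\,d(\widehat G-G_0)\Big|\le\Big|\int\pi\,d(\widehat G-G_0)\Big|+C\int V\,d(\widehat G-G_0)\le\frac{L^C}{\sqrt n}.\tag{2.3}$$

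Now define $r=\int_U\ell_a\,d(\widehat G-G_0)(a)$ and $w_b=\widehat G(\{b\})\mathbf 1_{\{b\notin U\}}$. Taking $\varphi=1$ in (2.3) bounds $\sum_bw_b$. To bound $r$, let $\mu$ be an atom of $G_0$, chosen positive in the Poisson model. Then $p\ge cp_\mu$, and $p_a(x)/p_\mu(x)$ equals
$$e^{(a-\mu)\cdot x+(|\mu|^2-|a|^2)/2}\qquad\text{or}\qquad e^{\mu-a}(a/\mu)^x .$$
So $a\mapsto\ell_a(x)$ and its first two derivatives are bounded by $Ce^{C|x|}$ on $U$. Apply (2.3) once more. $\square$

## 3 Counting Gaussian Atoms

The proof of Theorem 1.1 combines two propositions. Proposition 3.3 describes the size of the empirical scores, and Proposition 3.4 makes the optimality conditions linear in the weights. We work at the scale $R=\sqrt L/100$, which satisfies
$$R\le\sqrt L,\qquad L^Ce^{-cR}\to0\quad\text{for all fixed }c,C>0.\tag{3.1}$$
The Gaussian kernel will enter only through Lemma 3.1.

### 3.1 Scores in a Tail Window

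The probability density $q_a=h_a^2p$ is concentrated near $x=2a$. Accordingly, put
$$T(x)=x/2,\qquad Y_z(x)=x-2z .$$
Let $B_j$ be the closed ball of radius $jR$ about $a_*=(10R,0,\dots,0)$, and define
$$W_j=\{x:T(x)\in B_j\},\qquad W=W_6,\qquad \mathcal Z=\mathbb Z^d\cap B_5,\qquad Q_z=z+[0,1)^d .$$
The union $Q=\bigcup_{z\in\mathcal Z}Q_z$ contains $B_4$, and $|\mathcal Z|\asymp R^d$.

**Lemma 3.1.** *The following hold uniformly in $z\in\mathcal Z$.*

*(a) On $W$ we have $p\ge n^{-1/10}$ and $R\le|x|=o(L)$.*

*(b) If $a\in Q_z$, then $h_a=\kappa_ah_ze^{\tau_a\cdot Y_z}$ for some $\kappa_a>0$ and $\tau_a\in[0,1]^d$.*

*(c) We have $|T-z|\le C|Y_z|$, and $\|h_ze^{t|Y_z|}\|\le C_t$ for each fixed $t>0$.*

*(d) If $a\in\Theta\setminus B_4$, then $\|h_a\mathbf 1_{W_2}\|\le Ce^{-cR}\|h_a\mathbf 1_W\|$.*

*Proof.* On $W$ we have $8R\le|x|\le32R$, so $-\log p(x)\le|x|^2/2+C(1+|x|)\le L/10$. This proves (a). Part (b) holds with $\tau_a=a-z$.

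The function $\Lambda=\log(p/\phi)$ is Lipschitz, because its gradient is a convex combination of the $\mu_m$. Completing the square gives
$$q_a(x)\propto\phi(x-2a)\,e^{\Lambda(2a)-\Lambda(x)} .$$
The last factor lies between $e^{-C|x-2a|}$ and $e^{C|x-2a|}$. Hence $q_z\le C\phi(Y_z)e^{C|Y_z|}$, which together with $T-z=Y_z/2$ proves (c).

For (d), let $v=(a-a_*)/|a-a_*|$. If $x\in W_2$, then $x+v\in W$ and
$$\log\frac{q_a(x+v)}{q_a(x)}\ge v\cdot(2a-x)-C\ge4R-C .$$
Integrating over $W_2$ gives $\int_{W_2}q_a\le Ce^{-4R}\int_Wq_a$. $\square$

It follows that distant scores are nearly orthogonal, while scores in one cube overlap substantially. We express this using the envelope $H_z=h_ze^{2d|Y_z|}$.

**Lemma 3.2.** *For $y,z\in\mathcal Z$, $a,b\in Q_z$ and $t\ge0$,*
$$\|H_z\mathbf 1_{\{|T-z|\ge t\}}\|\le Ce^{-t},\qquad\langle H_y,H_z\rangle\le Ce^{-|y-z|},\tag{3.2}$$
$$\kappa_a\asymp1,\qquad h_a\le CH_z,\qquad\langle h_a,h_b\mathbf 1_W\rangle\ge c.\tag{3.3}$$
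*In particular, $\|H_z\|\le C$ and $\|H_z\mathbf 1_{W^c}\|\le Ce^{-R}$.*

*Proof.* By (c), $\|H_ze^{|T-z|}\|\le C$. This gives the first bound in (3.2). The second follows by Cauchy–Schwarz from $|y-z|\le|T-y|+|T-z|$.

Uniformly in $\tau\in[0,2]^d$ we have $\int e^{\tau\cdot Y_z}q_z\asymp1$. The upper bound is (c), and the lower bound follows from Jensen's inequality and $\int|Y_z|q_z\le C$. Taking $\tau=2\tau_a$ gives $\kappa_a\asymp1$, and hence $h_a\le CH_z$. Taking $\tau=\tau_a+\tau_b$ gives $\langle h_a,h_b\rangle\ge c$. The set $W^c$ contributes only $O(e^{-2R})$ to this inner product. $\square$

### 3.2 Size of the Empirical Scores

Let $M_z=\sup_{a\in Q_z}|\xi(a)|$. The next proposition says that the positive scores add up to order $R^d$, and that a small fraction of the cubes cannot account for such a sum. It does not involve the NPMLE.

**Proposition 3.3.** *There is $c_0>0$ such that, with high probability,*
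$$\sum_{z\in\mathcal Z\cap B_1}\xi(z)^+\ge c_0R^d.\tag{3.4}$$
*For every $\gamma>0$ there is $\beta>0$ such that, with high probability,*
$$\sum_{z\in I}M_z\le\gamma R^d\qquad\text{for all }I\subset\mathcal Z\text{ with }|I|\le\beta R^d.\tag{3.5}$$

*Proof.* Both parts come from one law of large numbers. Let $f_z$ be deterministic functions, possibly depending on $n$, with $|f_z|\le H_z$. Put $\sigma_z^2=\operatorname{Var}f_z(X_1)\le C$, and let $N$ be standard normal. We claim that for each fixed Lipschitz function $\psi$,
$$R^{-d}\,\mathbb E\Big|\sum_{z\in\mathcal Z}\big\{\psi(\mathbb G_nf_z)-\mathbb E\psi(\sigma_zN)\big\}\Big|\to0.\tag{3.6}$$
Clipping $\psi$ at $\pm k$ changes each summand by $O(1/k)$ in $L^1$, so we may assume that $\psi$ is bounded.

By (c), the set $\{|Y_z|\le\sqrt R\}$ lies in $W$. On this set, (a) gives $H_z\le n^{1/10}e^{2d\sqrt R}=o(\sqrt n)$. Off it, the norm of $H_z$ tends to zero by (c). Thus the $f_z$ satisfy Lindeberg's condition uniformly in $z$. Also
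$$PH_z\le\|H_z\mathbf 1_{W^c}\|+\|H_z\|\,P(W)^{1/2}\to0 .$$

Consider any sequence of pairs $y,z\in\mathcal Z$ with $|y-z|\ge\sqrt R$. By (3.2) and the last display, the covariance of $f_y$ and $f_z$ tends to zero. Along any subsequence on which $\sigma_y$ and $\sigma_z$ converge, the Lindeberg theorem shows that $(\mathbb G_nf_y,\mathbb G_nf_z)$ converges to a pair of independent centered normals with the limiting variances. The expected product of the two corresponding summands in (3.6) therefore tends to zero, uniformly over such pairs. Only $o(R^{2d})$ pairs are closer than $\sqrt R$. So the sum has second moment $o(R^{2d})$, proving (3.6).

For (3.4), take $\psi(t)=t^+$, with $f_z=h_z$ for $z\in B_1$ and $f_z=0$ otherwise. For $z\in B_1$ we have $\sigma_z^2=1-(Ph_z)^2\to1$, and there are order $R^d$ such points.

For (3.5), put $f_{z,\alpha}=h_z(2Y_z)^\alpha/\alpha!$ for each multi-index $\alpha$, so that $|f_{z,\alpha}|\le H_z$. Expanding the exponential in (b) gives
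$$M_z\le C\sum_\alpha2^{-|\alpha|}|\mathbb G_nf_{z,\alpha}| .$$
Fix $k>0$ and let $\psi(t)=(|t|-k)^+\le t^2/k$. Simultaneously for all $I\subset\mathcal Z$,
$$\sum_{z\in I}M_z\le Ck|I|+C\sum_\alpha2^{-|\alpha|}\sum_{z\in\mathcal Z}\psi(\mathbb G_nf_{z,\alpha})\le Ck|I|+\frac{CR^d}{k}+o_{\mathbb P}(R^d).$$
The last step uses (3.6) for each $\alpha$ and dominated convergence, since the left side of (3.6) is bounded uniformly in $\alpha$ and $n$. Choose $k$ large and then $\beta$ small. $\square$

### 3.3 Linearized Optimality Conditions

We now replace $g$ in (2.1) by the nonnegative function $s\mathbf 1_W$, and $P_n$ by $P$. From here on, $o(1)$ denotes an error bounded by a deterministic null sequence, uniformly in the parameter and the maximizer.

**Proposition 3.4.** *With high probability, for every sparse NPMLE there are $\nu_b\ge0$ such that*
$$\rho=\sum_{b\in\operatorname{supp}(\widehat G)}\nu_bh_b\mathbf 1_W$$
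*satisfies $\|\rho\|\le L^C$ and*
$$\xi(a)\le\langle h_a,\rho\rangle+o(1)\qquad\text{for all }a\in Q,\tag{3.7}$$
$$\xi(a)=\langle h_a,\rho\rangle+o(1)\qquad\text{for all atoms }a\in Q.\tag{3.8}$$

*Proof.* Use Lemma 2.3 and take $\rho=\sqrt n\,s\mathbf 1_W$, so that $\nu_b=\sqrt n\,w_b\|\ell_b\|$. Let $H=\sum_{z\in\mathcal Z}H_z$. By (a), $\|F\mathbf 1_W\|\le e^{-R}\|Fe^{|x|}\|\le Ce^{-R}$. Together with Lemma 3.2 and $PF^{20}<\infty$, Markov's inequality shows that with high probability
$$\|H\|_n\le L^C,\qquad\|H\mathbf 1_{W^c}\|_n+\|F\mathbf 1_W\|_n\le L^Ce^{-R},\qquad\max_iF(X_i)\le n^{1/10}.$$

At the observations we then have $|r|\le1/2$. So $\hat p\ge p/2$ and $|g|=(1+p/\hat p)|u|\le3|u|$ there. On $W$, part (a) shows that $|r|$ and $s$ are at most $\eta n^{1/10}\le n^{-1/3}$. Since $r+s=(2+r+s)u$ and $g=(r+s)/(1+r+s)$, it follows that
$$s\le3|u|+\eta F,\qquad|g-s|\le\eta F+Cn^{-2/3}\qquad\text{on }W.$$
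The first inequality gives $\|\rho\|\le L^C$.

Let $a\in Q$, so that $h_a\le CH$. By Cauchy–Schwarz and (3.1),
$$\big|P_n[h_a(g-s\mathbf 1_W)]\big|\le C\|H\mathbf 1_{W^c}\|_n\|u\|_n+C\|H\|_n\big(\eta\|F\mathbf 1_W\|_n+n^{-2/3}\big)=o(n^{-1/2}).$$
By Lemma 2.2,
$$\big|(P_n-P)[h_as\mathbf 1_W]\big|\le\sum_bw_b\big|(P_n-P)[\ell_a\ell_b\mathbf 1_W]\big|\le2\eta\varepsilon n^{1/5}=o(n^{-1/2}).$$
Thus $\sqrt n\,P_n[h_ag]=\langle h_a,\rho\rangle+o(1)$, and (2.1) gives (3.7) and (3.8). $\square$

*Proof of Theorem 1.1.* Work on the events of (3.4) and Proposition 3.4, and let $\widehat G$ be any sparse NPMLE. Let $I$ be the set of $y\in\mathcal Z$ for which $Q_y$ contains an atom, and put $m_y=\sum_{b\in Q_y}\nu_b$.

We first bound the total weight from below. Fix $z\in\mathcal Z\cap B_1$. For an atom $b\notin Q$, split $W$ into $W_2$ and the rest. Then (d) and (3.2) give
$$\nu_b\langle h_z,h_b\mathbf 1_W\rangle\le\nu_b\|h_b\mathbf 1_{W_2}\|+\nu_b\|h_z\mathbf 1_{W_2^c}\|\,\|h_b\mathbf 1_W\|\le Ce^{-cR}\|\nu_bh_b\mathbf 1_W\| .$$
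The last norm is at most $\|\rho\|\le L^C$, because every term of $\rho$ is nonnegative. There are at most $L^d$ atoms, so those outside $Q$ contribute $o(1)$ to $\langle h_z,\rho\rangle$. By (3.7) and Lemma 3.2,
$$\xi(z)^+\le C\sum_{y\in I}e^{-|y-z|}m_y+o(1).$$
Summing over $z$ and using (3.4) gives $\sum_{y\in I}m_y\ge cR^d$.

Next we bound the weight of each cube from above. For $y\in I$, choose an atom $a\in Q_y$. Discard the terms of $\rho$ from outside $Q_y$, and apply (3.3) and (3.8):
$$c\,m_y\le\langle h_a,\rho\rangle=\xi(a)+o(1)\le M_y+o(1).$$

Together these bounds give $\sum_{y\in I}M_y\ge c_1R^d$ for a constant $c_1>0$. On the event (3.5) with $\gamma=c_1/2$, this forces $|I|>\beta R^d$. The cubes are disjoint, so $\widehat G$ has more than $\beta R^d$ atoms. A maximizer that is not sparse has more than $L^d\ge R^d$ support points. Since $R^d\asymp(\log n)^{d/2}$, the proof is complete. $\square$

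## 4 Counting Poisson Atoms

After Lemma 3.1, the argument used only Section 2, the relations (3.1), and properties (a)–(d). To prove Theorem 1.2 it therefore suffices to choose $R$, $T$ and $Y_z$ so that these remain true.

Let $\lambda>0$ be the largest atom of $G_0$. The density $q_a=h_a^2p$ is now concentrated near $x=a^2/\lambda$, so we set
$$R=\frac1{100}\sqrt{\frac{\lambda L}{\log L}},\qquad T(x)=\sqrt{\lambda x},\qquad Y_z(x)=\frac{x-z^2/\lambda}{z}.$$
Then (3.1) holds. Define $B_j$, $W_j$, $W$, $\mathcal Z$ and $Q_z$ as in Section 3.1, with $d=1$.

**Lemma 4.1.** *With these choices, properties (a)–(d) of Lemma 3.1 hold in the Poisson model.*

*Proof.* Since $p_\mu\le e^\lambda p_\lambda$ for $\mu\le\lambda$, we have $p\asymp p_\lambda$. Also $p_a^2/p_\lambda$ is proportional to $p_{a^2/\lambda}$. Therefore
$$q_a(x)\asymp p_{a^2/\lambda}(x)\qquad\text{uniformly in $a$ and $x$}.\tag{4.1}$$

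On $W$ we have $16R^2/\lambda\le x\le256R^2/\lambda\le0.03\,L/\log L$. Hence $-\log p(x)\le x\log x+C(1+x)\le L/10$, which proves (a). Since $p_a(x)/p_z(x)\propto(a/z)^x$, part (b) holds with $\tau_a=z\log(a/z)\in[0,1]$.

The identity $\lambda Y_z=(T-z)(T+z)/z$ gives $|T-z|\le\lambda|Y_z|$. For real $t$ and $z\ge1$,
$$\log\sum_xe^{tY_z(x)}p_{z^2/\lambda}(x)=\frac{z^2}{\lambda}\Big(e^{t/z}-1-\frac tz\Big)\le\frac{t^2e^{|t|}}{\lambda}.$$
With (4.1), this proves (c).

Part (d) is trivial for $a=0$, since $h_0$ vanishes on $W$. For $a>0$ and $x\in W_3$, we have $7R\le T(x)\le13R$ and
$$\frac{p_{a^2/\lambda}(x)}{p_{a^2/\lambda}(x-1)}=\frac{a^2}{T(x)^2}.$$
This ratio is at least $(14/13)^2$ if $a>14R$, and at most $(6/7)^2$ if $a<6R$. Every integer within distance $\lceil R\rceil$ of $W_2$ belongs to $W_3$. Multiplying $\lceil R\rceil$ consecutive ratios and using (4.1) gives
$$q_a(x)\le Ce^{-cR}\,q_a(x\pm\lceil R\rceil),\qquad x\in W_2,$$
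with the plus sign in the first case and the minus sign in the second. Summing over $W_2$ proves (d). $\square$

*Proof of Theorem 1.2.* With Lemma 4.1 in place of Lemma 3.1, the rest of Section 3 applies unchanged. It shows that, with high probability, every NPMLE has at least $cR\asymp\sqrt{\log n/\log\log n}$ support points. $\square$
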